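# A quasi-polynomial smoothed bound for finding local minimizers of the finite minimax problem, without linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum of $m$ functions of $n$ variables with bounded and Lipschitz continuous Hessians, and we suppose that this maximum grows quadratically at infinity. No convexity, linear independence, strict complementarity or second order condition is assumed. We prove that, after a Gaussian perturbation of the constant terms and of a common linear term, a randomized algorithm finds with high probability a point from which Newton's method converges quadratically to a nondegenerate local minimizer. Counting the exact solution of a convex subproblem as one operation, the cost is $N^{O(1+\log\min(m,n))}$. Here $N$ is polynomial in the dimensions, the bounds on the data, and the inverses of the noise level and of the failure probability.

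*Key words:* Minimax problems, nonconvex optimization, degeneracy, smoothed analysis, Newton's method.

## 1. Introduction

Uniform approximation, systems of inequalities and exact penalization all lead to the problem

$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}F_i(x),$$

where the $F_i$ are smooth and possibly nonconvex.

Di Pillo, Grippo and Lucidi [5] replaced this problem by the minimization of a differentiable function, in order to obtain methods that converge globally and end with a superlinear phase. They require the active vectors $(\nabla F_i(x),-1)$ to be linearly independent on a whole level set, and their estimates depend on a constant $\tilde\mu$ that measures this independence. Their second order results also need strict complementarity and second order sufficiency. Two questions remain: how much work precedes the superlinear phase, and whether the regularity assumptions can be justified rather than postulated.

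In the worst case little can be expected. Already for quadratic programs, it is NP-hard to recognize a local minimizer [10] or to find one [1], and computing a Kuhn–Tucker point on a box is CLS-complete [8]. Known bounds such as [11, 17] concern approximate stationarity and are polynomial in the inverse of the tolerance.

For sufficiently smooth data the three regularity conditions hold generically [15], but the resulting constants can be exponentially poor. Consider the functions

$$0,\qquad \pm x_j-1\quad(j=1,\dots,n),\qquad \sum_{j=1}^n(2/3)^jx_j ,$$

and add to each of them any constant of modulus at most $1/20$. For each $j$ there are two values of $x_j$, within $1/10$ of $\pm1$, at which one of the functions $\pm x_j-1$ ties with the first function. Choosing between them greedily brings the last function within $2(2/3)^n$ of the first. Then $n+2$ functions are almost active, so $\tilde\mu$ is exponentially small on any level set containing this point. Thus perturbation does not supply a useful uniform independence constant.

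We prove that such a constant is not needed. Suppose that the Hessians are bounded and Lipschitz, that the max function grows quadratically, and that the constant terms and a common linear term carry Gaussian noise. Then a point in the region of quadratic convergence of a nondegenerate local minimizer can be found, with high probability, by solving quasi-polynomially many convex subproblems (Theorem 6.2). The bound is polynomial if either $m$ or $n$ is fixed.

This is a result of smoothed analysis in the sense of Spielman and Teng, who treated linear programming [13, 14]. Cortild and Cartis [4] give smoothed bounds for convex and gradient dominated functions. For local Max-Cut there are quasi-polynomial bounds [7], and polynomial bounds on complete graphs [2]. None of these results covers nonconvex minimax problems.

Our approach is to disclose the perturbation to the search gradually, in a metric defined by a central path. We then show that a certain count of degenerate directions is halved whenever the scale is reduced by a polynomial factor. Several ingredients have earlier sources:

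- adaptive Gaussian disclosure is a form of stochastic localization [6];
- the comparison of central points resembles the near-monotonicity of the central path in linear programming [16];
- the use of linear noise to separate competing solutions is related to isolation arguments [3];
- the estimate for near-critical values follows Yomdin [18];
- balancing the number of candidates against a rank is familiar from [7].

Section 2 contains the assumptions and the basic estimates, and Section 3 describes the algorithm. Section 4 gives a probability estimate for quadratic maps, which is used in Section 5 to prove regularity of the computed point. In Section 6 we establish local minimality and the complexity bound.

## 2. Problem formulation and assumptions

We seek a local minimizer of

$$\tilde\phi(x):=\max_i\tilde F_i(x),\qquad \tilde F_i(x):=F_i(x)+\tilde a^\top x+\tilde b_i. \tag{1}$$

Let $L\ge1$ and $0<\sigma\le1$.

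**Assumption 1.** Each $F_i$ has an $L$-Lipschitz Hessian on $\mathbb R^n$, and $|F_i(0)|$, $\|\nabla F_i(0)\|$ and $\sup_x\|\nabla^2F_i(x)\|$ are at most $L$.

**Assumption 2.** $\max_iF_i(x)\ge\|x\|^2/L-L$ for all $x$.

**Assumption 3.** The vector $(\tilde a,\tilde b)\in\mathbb R^{n+m}$ is centered Gaussian, with covariance between $\sigma^2I$ and $LI$.

A point $x$ with active set $I$ is a *nondegenerate local minimizer* if:

- the vectors $(\nabla\tilde F_i(x),-1)$, $i\in I$, are linearly independent;
- $\sum_{i\in I}\lambda_i\nabla\tilde F_i(x)=0$ for some numbers $\lambda_i>0$;
- $\sum_{i\in I}\lambda_i\nabla^2\tilde F_i(x)$ is positive definite on $\{d:\nabla\tilde F_i(x)^\top d=0,\ i\in I\}$.

Such a point is a strict local minimizer (see [5, Proposition 4.3]).

The algorithm receives $L$, $\sigma$, a failure probability $\delta\in(0,1)$ and the functions $\tilde F_i$. It does not know $(\tilde a,\tilde b)$. An *operation* is an evaluation of the functions and their first two derivatives, a random draw, a standard matrix computation in real arithmetic, or the exact solution of one convex subproblem (5) below.

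Let $N$ be the least power of $2$ with $N\ge N_0(n+m)L/(\sigma\delta)$, and set

$$\omega:=N^{-4},\qquad R:=N^{13},\qquad \rho:=N^{-C_1},\qquad \varepsilon:=N^{-C_2}.$$

The absolute integers $C_1,C_2,N_0$ are taken sufficiently large, in this order. The letter $P$ denotes a power of $N$ whose exponent may grow from one occurrence to the next. This exponent may depend on $C_1$, but never on $C_2$. Constants in $O(\cdot)$ are absolute.

We shall work with functions $f_i$ that have the same Hessians as the $F_i$ and satisfy

$$|f_i(0)|\le2N,\qquad\|\nabla f_i(0)\|\le 2N,\qquad \max_if_i(x)\ge\frac{\|x\|^2}{2N}-N^3. \tag{2}$$

The functions $\tilde F_i$ satisfy (2) when $\|(\tilde a,\tilde b)\|\le N$, which has probability at least $1-1/N$.

Put $y=(x,z)\in\mathbb R^{n+1}$ and $g_i(y):=f_i(x)-z$, and let $\nabla g$ be the matrix with columns $\nabla g_i$. For data $\theta=(c,b)$, with $c=(a,\tau)\in\mathbb R^{n+1}$ and $b\in\mathbb R^m$, consider the problem

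$$\text{minimize }\ c^\top y\quad\text{subject to }\ g(y)+b\le0. \tag{3}$$

For $\tau>0$ this amounts to minimizing $\tau\max_i(f_i(x)+b_i)+a^\top x$. Let $c^\circ:=(0,1)$ and $\theta^\circ:=(c^\circ,0)$. We call $\theta$ *admissible* if $\|c-c^\circ\|\le1/2$ and $\|b\|\le1/2$. For admissible $\theta$ we use the Moreau envelope

$$e(\theta,p):=\min\{c^\top y+2L\|x-p\|^2:\ g(y)+b\le0\}. \tag{4}$$

For $r\ge0$, consider the system

$$c+4L(x-p,0)+\nabla g(y)\lambda=0,\qquad g(y)+b+s=0,\qquad \lambda,s\ge0,\quad \lambda_is_i=r^2\ \ (i=1,\dots,m). \tag{5}$$

The substitution $z'=z+\frac L2\|x-p\|^2$ turns (4) into a strictly feasible convex program, strongly convex in $x$. For $r=0$, (5) is its Kuhn–Tucker system. For $r>0$, (5) defines its unique central point with barrier parameter $r^2$. In both cases $\sum_i\lambda_i=\tau\in[1/2,2]$.

For $r>0$ we call the solution $(\bar y,\bar\lambda,\bar s)$ the *frame* at $(\theta,p,r)$, and we associate with it the matrices

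$$M:=r^2\,\mathrm{Diag}(I_n,0)+\sum_i\bar\lambda_i^2\nabla g_i(\bar y)\nabla g_i(\bar y)^\top,\qquad \Gamma:=\mathrm{Diag}(M,\bar s_1^2,\dots,\bar s_m^2).$$

The matrix $\Gamma$ describes how much uncertainty in $\theta$ can be tolerated at scale $r$.

**Proposition 2.1.** *Let $\theta$ be admissible, $\|p\|\le3R\omega$ and $r\le R\omega$. Every solution of (5) satisfies $\|y\|\le P$. If $r>0$, then*

$$\Gamma\preceq PI,\qquad M\succeq P^{-1}\min(1,r^2)I,\qquad \bar s_i\ge r^2/2.$$

*Here the exponent of $P$ does not depend on $C_1$.*

**Proof.** The first equation of (5) gives $4L\|x\|\le1+4L\|p\|+2(2N+L\|x\|)$, which bounds $x$. Some index $i$ has $\lambda_i\ge1/(2m)$, and hence $s_i\le2mr^2$. This bounds $z$, and then $s$ and $\Gamma$. For the same $i$ and any $v=(v_x,v_z)$ we have $|v_z|\le|\nabla g_i(y)^\top v|+P\|v_x\|$, which gives the lower bound on $M$. The last inequality follows from $\bar\lambda_i\le2$. □

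**Proposition 2.2.** *Let $(\bar y,\bar\lambda,\bar s)$ be the frame at $(\theta,p,r)$, and let $(y,\lambda,s)$ solve (5) for $(\theta',p',r')$. Suppose that $\theta,\theta'$ are admissible and*

$$\kappa:=\|\Gamma^{-1/2}(\theta'-\theta)\|\le\tfrac12,\qquad\|p'-p\|\le3r,\qquad0\le r'\le r.$$

*Then:*

(i) *$\lambda\le N^2\bar\lambda$, $s\le N^2\bar s$ and $\|M^{1/2}(y-\bar y)\|\le N^2r^2$; in particular $\|x-\bar x\|\le N^2r$;*

(ii) *if $r'>0$, the matrix $\Gamma'$ of the second frame satisfies $\Gamma'\preceq N^5\Gamma$, and if $r'^2\ge r^2/2$, then also $\Gamma\preceq N^5\Gamma'$;*

(iii) *$|e(\theta',p')-e(\theta,p')-(c'-c)^\top\bar y|\le2N^2\kappa r^2$.*

**Proof.** Let $\Delta$ denote the difference between a quantity of the second system and the corresponding one of the first. Put

$$\nu_i=\lambda_i/\bar\lambda_i,\qquad \varsigma_i=s_i/\bar s_i,\qquad t=\|\Delta x\|/r,\qquad \xi=M^{1/2}\Delta y/r^2.$$

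Taylor's formula at $\bar y$ and at $y$, together with (5), gives

$$\bar\lambda^\top(s-\bar s)\le-\bar\lambda^\top\Delta b+c^\top\Delta y+4L(\bar x-p)^\top\Delta x+L\|\Delta x\|^2,$$

$$\lambda^\top(\bar s-s)\le\lambda^\top\Delta b-c'^\top\Delta y-4L(x-p')^\top\Delta x+L\|\Delta x\|^2.$$

Adding these inequalities and dividing by $r^2$, we obtain

$$\|\varsigma\|_1+\|\nu\|_1+2Lt^2\le2m+\tfrac12(\|\nu\|_1+m)+\tfrac12\|\xi\|+12Lt.$$

Now $\|\xi\|^2=t^2+\sum_i(\nabla g_i(\bar y)^\top\Delta y/\bar s_i)^2$, and $\nabla g_i(\bar y)^\top\Delta y/\bar s_i$ differs from $1-\varsigma_i-\Delta b_i/\bar s_i$ by at most $L\bar\lambda_it^2/2$. Hence

$$\|\xi\|\le t+\|\varsigma\|_1+m+1+Lt^2.$$

Substitution shows that $\|\varsigma\|_1$, $\|\nu\|_1$, $Lt^2$ and $\|\xi\|$ are $O(N)$. This proves (i).

The vector $\nabla g_i(y)-\nabla g_i(\bar y)$ has last component zero and norm $O(Nr)$. Together with (i), this gives $\Gamma'\preceq N^5\Gamma$. If $r'^2\ge r^2/2$, then $\nu_i\varsigma_i\ge1/2$, so $1/\nu_i$ and $1/\varsigma_i$ are $O(N)$. The reverse inequality in (ii) follows in the same way.

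For (iii), pass from $(c,b)$ to $(c',b)$ and then to $(c',b')$. The first change in $e(\cdot,p')$ lies between the values of $\Delta c^\top y$ at the two minimizers. By convexity, the second lies between the values of $\Delta b^\top\lambda$ at the two multiplier vectors. Applying (i) to these three problems gives the bound. □

## 3. A randomized algorithm

Define $k_1:=\min(m,2n+3)$ and $k_{l+1}:=\lfloor k_l/2\rfloor$, and let $\ell$ be the first index with $k_\ell=0$. Put

$$\eta_j:=\omega2^{-j/2},\qquad r_j:=R\eta_j .$$

Let $j_l$ be the integer with $r_{j_l}=\varepsilon^{5(l+1)}$, for $l=0,\dots,\ell$, and set

$$J:=j_\ell+1,\qquad \gamma:=r_{j_\ell}^3,\qquad h:=\gamma^4.$$

Since $J=O(C_2\log^2N)$, we may suppose that $J+1\le N$.

The search is organized on a complete binary tree of depth $J$. Its leaves are numbered $1,\dots,2^J$ from left to right, and $t(v)$ is the number of the last leaf in the subtree of the node $v$. One leaf is marked and corresponds to problem (1); the others correspond to simulated nearby problems. Each visited node $v$ carries an estimate $\theta_v$ of the data and a covariance matrix $\Sigma_v$. The root has a fictitious parent carrying $(\theta^\circ,\rho^4I)$. The algorithm fails if an inadmissible $\theta_v$ is drawn or if the marked leaf is skipped.

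**Algorithm model.**

*Step 1.* Draw independently:

- $\theta^*=(a^*,\tau^*,b^*)\sim\mathcal N(\theta^\circ,\rho^4I)$;
- a random walk $W_0=0,W_1,\dots,W_{2^J}$ in $\mathbb R^n$, with increments $\mathcal N(0,\eta_J^2I)$;
- a uniformly distributed odd leaf number $t^*$.

Mark the leaf $t^*$ and its ancestors. Set

$$f_i(x):=\tilde F_i(x)-b_i^*-(a^*+W_{t^*})^\top x/\tau^*,\qquad \theta^\dagger=(c^\dagger,b^*):=(a^*+W_{t^*},\tau^*,b^*).$$

*Step 2.* Run Visit(root, $0$) until the marked leaf has been processed. Let $(y,\lambda,s)$ be the solution of (5), with $r=0$, at the final point of that leaf. Let $I:=\{i:s_i=0\}$.

*Step 3.* Starting from $(y,\lambda_I)$, apply Newton's method to

$$c^\dagger+\nabla g_I(y)\lambda_I=0,\qquad g_I(y)+b_I^*=0. \tag{6}$$

**Procedure Visit$(v,p)$.** Let $v$ have depth $j$ and parent $u$.

(a) If $v$ is a leaf, set $\Sigma_v:=0$. Otherwise compute the frame at $(\theta_u,p,r_j)$ and its matrix $\Gamma_v$, and set $\Sigma_v:=(\Sigma_u^{-1}+\rho^{-2}\Gamma_v^{-1})^{-1}$.

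(b) If $v$ is unmarked, draw $\theta_v\sim\mathcal N(\theta_u,\Sigma_u-\Sigma_v)$. If it is marked, draw

$$\theta_v\sim\mathcal N\big(\theta^*-\Sigma_v\Sigma_u^{-1}(\theta^*-\theta_u),\ \Sigma_v-\Sigma_v\Sigma_u^{-1}\Sigma_v\big).$$

Define $E_v(q):=e(\theta_v,q)+W_{t(v)}^\top q$.

(c) If $v$ is not a leaf, set $p_1:=$ Visit(left child, $p$). If $\|p_1-p\|>r_{j+1}$, we say that $v$ is *cut*; in this case skip the right child and set $p_2:=p_1$. Otherwise set $p_2:=$ Visit(right child, $p_1$). Return a minimizer of $E_v$ on $\{p,p_1,p_2\}$.

(d) If $v$ is a leaf, set $q:=p$ and repeat the following.

- Solve (5) for $(\theta_v,q,0)$. Put $w:=4L(q-x)+W_{t(v)}$, $I:=\{i:s_i=0\}$ and $H:=\sum_i\lambda_i\nabla^2g_i(y)$.
- Find a unit vector $d=(d_x,d_z)$ minimizing $d^\top Hd$ subject to $\nabla g_I(y)^\top d=0$.
- Try the points $q-hw/\|w\|$ and $q\pm hd_x$, omitting any that are undefined. If one of them lowers $E_v$ by at least $h^3$, accept it as the new $q$.

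Return $q$ when no trial point is accepted, or as soon as $\|q-p\|>r_J$.

Problem (3) with data $\theta^\dagger$ is exactly the minimization of $\tau^*\tilde\phi$.

We first remove the dependence of $f$ on the random choices. Except with probability $O(1/N)$, both $\|\theta^*-\theta^\circ\|$ and $\|W_{t^*}\|$ are at most $N^{-3}$. Then Step 1 shifts $(\tilde a,\tilde b)$ by $O(N^{-3})$, which changes its law by $O(N^{-3}/\sigma)$ in total variation. Thus, at a cost $O(1/N)$ in probability, we may suppose that $f$ has the law of $\tilde F$ and is independent of all random numbers used by the algorithm. Steps 2 and 3 use the input only through $f$.

**From now on, until Theorem 6.2, $f$ is fixed and satisfies (2).**

The *history* at a given moment consists of $t^*$, the whole walk and the vectors $\theta_v$ drawn so far.

**Proposition 3.1.** *Given the history before $\theta_v$ is drawn, the vector $X_v:=(\Sigma_u-\Sigma_v)^{-1/2}(\theta_v-\theta_u)$ is standard Gaussian. If $v$ is marked, then, given the history just after this draw, $\theta^*\sim\mathcal N(\theta_v,\Sigma_v)$.*

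**Proof.** For unmarked nodes the first assertion holds by construction, and their draws give no further information on $\theta^*$. For a marked node, suppose inductively that $\theta^*-\theta_u$ has conditional law $\mathcal N(0,\Sigma_u)$. This is the law of a sum of independent centered Gaussian vectors with covariances $\Sigma_u-\Sigma_v$ and $\Sigma_v$. Rule (b) draws $\theta_v-\theta_u$ from the conditional law of the first summand given the sum. Both assertions follow. □

Call a run *typical* if all $\|X_v\|\le N$. There are at most $2^N$ nodes, and each violates this bound with probability at most $2^{N/2}e^{-N^2/4}$. Hence a run is typical with probability at least $1-1/N$.

**Proposition 3.2.** *In a typical run all $\theta_v$ are admissible. Moreover, if Visit$(v,p)$ is called at an internal node of depth $j$ with parent $u$, then:*

(i) *all points generated during the call lie within $3r_j$ of $p$;*

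(ii) *$\|\Gamma_v^{-1/2}(\theta_{v'}-\theta_u)\|\le\rho^{1/2}$ for all visited $v'$ in the subtree of $v$, including $v$;*

(iii) *$\Sigma_v\succeq P^{-1}\Gamma_v$.*

**Proof.** Admissibility follows from $\|\theta_v-\theta^\circ\|\le N^2\rho^2$.

At a leaf, all points lie within $r_J+h\le3r_J$ of the starting point. By induction and the cutting rule, the distance at depth $j$ is at most $r_{j+1}+3r_{j+1}\le3r_j$. This proves (i).

Next we show, descending the tree, that $\Sigma_u\preceq N^5\rho^2\Gamma_v$. At the root this follows from Proposition 2.1 for large $C_1$, since $r_0\ge1$. Suppose it holds at $v$. Each $\theta_{v'}-\theta_u$ is a sum of at most $N$ vectors $S^{1/2}X$, with $S\preceq\Sigma_u$ and $\|X\|\le N$, so (ii) holds at $v$. Proposition 2.2(ii) then applies to any internal child $v'$ and gives

$$\Sigma_v\preceq\rho^2\Gamma_v\preceq N^5\rho^2\Gamma_{v'}.$$

This completes the induction and proves (ii).

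Finally, $\Sigma_v^{-1}=\rho^{-4}I+\rho^{-2}\sum\Gamma_{v'}^{-1}$, where $v'$ runs over $v$ and its ancestors. We have $\Gamma_v\preceq PI$ and, by Proposition 2.2(ii), $\Gamma_v\preceq N^5\Gamma_{v'}$ for each such $v'$. This gives (iii). □

The constant in (iii) does not deteriorate with the depth, because each frame is compared directly with every ancestor. At every scale, therefore, an inverse polynomial amount of noise remains undisclosed in the metric of that scale.

Call a run *successful* if it is typical, the marked leaf is visited, and its descent ends because no trial point is accepted.

**Theorem 3.3.** *The run is successful with probability $1-O(1/N)$.*

**Proof.** By Proposition 3.1, up to the end of the marked leaf the run has the law of the process in which every node uses the unmarked rule. That process is independent of $t^*$. We continue it over the whole tree, and we replace $X_v$ by zero whenever $\|X_v\|>N$. This modification has probability at most $1/N$ and makes Proposition 3.2 always valid.

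For a visited node, let $D_v\ge0$ be the value of $E_v$ at the starting point minus its value at the returned point. Put $D_v=0$ for other nodes. Let $\mathcal D_j$ be the expectation of the sum of the $D_v$ at depth $j$. By (2) and (4), the root satisfies

$$E_v(0)\le4N,\qquad \inf E_v\ge-2N^3-2N(1+\|W_{t(v)}\|)^2,$$

so that $\mathcal D_0\le3N^3$.

Let $v$ be a visited internal node of depth $j$, with children $v_1,v_2$. By Propositions 2.2(iii) and 3.2, the increments of $e(\theta_v,\cdot)$ and $e(\theta_{v_i},\cdot)$ between two points generated in the call differ by at most

$$8N^2\rho^{1/2}r_j^2\le\eta_j^2/2.$$

With $Y_v:=(W_{t(v)}-W_{t(v_1)})^\top(p-p_1)$, rule (c) therefore gives

$$D_v\ge D_{v_1}+D_{v_2}+Y_v-\eta_j^2,\qquad D_v\ge\max(Y_v,0)-\eta_j^2. \tag{7}$$

The increment $W_{t(v)}-W_{t(v_1)}$ has law $\mathcal N(0,\eta_{j+1}^2I)$ and is independent of all computations up to the return of $p_1$. Hence $Y_v$ has mean zero. Since $2^j\eta_j^2=\omega^2$, the first inequality in (7) yields $\mathcal D_{j+1}\le\mathcal D_j+\omega^2$.

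If $v$ is cut, the conditional mean of $\max(Y_v,0)$ is at least $\eta_{j+1}r_{j+1}/\sqrt{2\pi}\ge R\eta_j^2/6$. The second inequality in (7) now gives

$$2^{-j}\sum_{\mathrm{depth}(v)=j}\Pr(v\text{ is visited and cut})\le\frac{6(\mathcal D_j+\omega^2)}{R\omega^2}\le\frac{24}{N^2}.$$

The marked node of depth $j<J$ is uniformly distributed. Thus, with probability $1-O(1/N)$, no marked node is cut. In that case the marked leaf is visited. Being a left child, it moves by at most $r_J$, so its descent ends as required. □

## 4. Near-critical values of quadratic maps

A direct covering estimate for near-critical values is exponential in the number of variables. In the next proposition the exponent depends only on the dimensions of two small blocks.

If a Gaussian vector has covariance at least $P^{-2}I$, the same holds for its orthogonal projections and for the conditional laws of its blocks. In dimension $k$, its density is at most $P^k$.

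**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Let $P\ge2$, $k'\le k''\le\bar k\le P$, $n_0\le P$ and $1\le j\le\bar k$. Let*

$$\Theta:\mathbb R^{k'}\times\mathbb R^{n_0}\to\mathbb R^{n_0}\times\mathbb R^{k''}$$

*be a polynomial map of degree at most two, with $\Theta(0)=0$ and $\|D\Theta(0)\|,\|D^2\Theta\|\le P$. Suppose that its first block has the form $Q(u)\zeta+Bu$, where $(u,\zeta)$ is the variable. Let $X$ be Gaussian with covariance at least $P^{-2}I$, and let $\epsilon>0$. Consider the event that some point $w$ with $\|w\|\le P$ satisfies both conditions:*

- *$\|\Theta(w)-X\|\le\epsilon$;*
- *$D\Theta(w)$ is within $\epsilon$ of a matrix of rank at most $n_0+k''-j$.*

*This event has probability at most $P^{-\bar k}+P^{C\bar k}\epsilon^{j/2}$.*

**Proof.** Let $\vartheta=P^{-C'}$, with $C'$ a large absolute constant. By increasing $C$, we may suppose that $\epsilon$ is smaller than any fixed power of $\vartheta$, since otherwise the bound exceeds one. Cover $\{\|u\|\le P\}$ by at most $(3P/\vartheta)^{\bar k}$ balls of radius $\vartheta$. Fix one ball, with center $u_0$, and let $t$ be the number of singular values of $Q(u_0)$ below $2P\vartheta$.

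Suppose first that $t\ge2\bar k$. Project the first block onto $2\bar k$ of the corresponding left singular vectors. If the event occurs with $u$ in this ball, the projection of $X$ lies within $O(P^2\vartheta)$ of a fixed point. This has probability at most $(O(P^3\vartheta))^{2\bar k}$. For large $C'$, the sum over all such balls is at most $P^{-\bar k}$.

Suppose now that $t<2\bar k$. Using the singular bases, write $\zeta=(\zeta_1,\zeta_2)$, $\Theta=(\Theta_1,\Theta_2)$ and $X=(X_1,X_2)$, where the first parts correspond to the $n_0-t$ large singular values. The matrix $\partial\Theta_1/\partial\zeta_1$ depends only on $u$, and its inverse has norm at most $1/(P\vartheta)$ throughout the ball.

Condition on $X_1$. We may assume $\|X_1\|\le P^{O(1)}$, since otherwise the event is impossible. Put $v=(u,\zeta_2)$, solve the linear equation $\Theta_1=X_1$ for $\zeta_1=\Psi(v)$, and define $\Xi(v):=\Theta_2(v,\Psi(v))$. On the convex set

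$$\{\|u-u_0\|\le\vartheta,\ \|\zeta_2\|\le P\},$$

the maps $\Psi,\Xi$ and their first two derivatives are bounded by $P^{O(1)}$. The range space of $\Xi$ has dimension $d:=k''+t\le3\bar k$, and its domain has dimension at most $d$.

If $w$ realizes the event, then $\|\zeta_1-\Psi(v)\|\le P^{O(1)}\epsilon$, and hence $\|\Xi(v)-X_2\|\le P^{O(1)}\epsilon$. Block elimination transforms $D\Theta(v,\Psi(v))$ into $\mathrm{Diag}(I,D\Xi(v))$, using matrices that are bounded, together with their inverses, by $P^{O(1)}$. Thus $D\Xi(v)$ is within $P^{O(1)}\epsilon$ of a matrix of rank at most $d-j$.

Cover the domain of $\Xi$ by at most $P^{O(\bar k)}\epsilon^{-d/2}$ sets of diameter $\sqrt\epsilon$. Consider a set containing a point with this rank property. By Taylor's formula at that point, the $P^{O(1)}\epsilon$-neighborhood of its image lies in a box with $d-j$ sides $P^{O(1)}\sqrt\epsilon$ and $j$ sides $P^{O(1)}\epsilon$. The conditional probability of this box is at most $P^{O(\bar k)}\epsilon^{(d+j)/2}$. Summing over the sets and over the balls proves the assertion. □

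## 5. Regularity of the computed point

Consider a successful run and the triple $(y,\lambda,s)$ of Step 2. From (4) we have $E_v(q')\le E_v(q)+w^\top(q'-q)+2L\|q'-q\|^2$. Since the step along $-w$ was rejected, $\|w\|\le3Lh$. At the marked leaf $\theta_v=\theta^*$, and therefore

$$\|c^\dagger+\nabla g(y)\lambda\|\le3Lh,\qquad g(y)+b^*+s=0,\qquad\lambda_is_i=0. \tag{8}$$

For $l=0,\dots,\ell$, let $(\bar y^l,\bar\lambda^l,\bar s^l)$ be the frame of the marked node of depth $j_l$. By Proposition 3.2, Proposition 2.2 compares this frame with $(y,\lambda,s)$ and with every later marked frame.

For an index set $K$, let $A_K^l$ be the matrix with columns $\bar\lambda_i^l\nabla g_i(\bar y^l)$, $i\in K$. The *defect* $\mathrm{def}_l(K)$ is the least codimension of a subspace of $\mathbb R^K$ on which

$$\|A_K^l\nu\|\ge\varepsilon^{-2}r_{j_l}\|\nu\|.$$

Define

$$K_l:=\{i:\ s_i\le\varepsilon\bar s_i^{l'}\text{ for all }0\le l'<l\},$$

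$$\hat K_1:=\emptyset,\qquad\hat K_{l+1}:=\{i:\ \bar\lambda_i^{l+1}\ge\varepsilon N^{-2}\bar\lambda_i^l\}\quad(l\ge1).$$

The set $K_l$ contains all active indices and depends on the final triple. Its approximation $\hat K_l$ is already known at depth $j_l$. For $1\le l\le\ell$ we consider the property

$$\hat K_l\subseteq K_l,\qquad|K_l\setminus\hat K_l|\le k_l,\qquad\mathrm{def}_l(K_l)\le k_l. \tag{$H_l$}$$

Finally, call the triple *regular* if $\lambda_i+s_i\ge\gamma$ for all $i$ and $\|\mathcal K^{-1}\|\le1/\gamma$, where

$$\mathcal K:=\begin{pmatrix}H&\nabla g_I(y)\\ \nabla g_I(y)^\top&0\end{pmatrix},\qquad H=\sum_i\lambda_i\nabla^2g_i(y).$$

**Proposition 5.1.** *The probability that the run is successful and $(H_1)$ fails is $O(N^{-2})$.*

**Proof.** It is enough to show that $|K_1|\le2n+3$. For $i\in K_1$ we have $|g_i(y)+b_i^*|\le P\varepsilon$. Approximate $y$ by a point of an $\varepsilon$-net of the ball of radius $P$ in $\mathbb R^{n+1}$. The $b_i^*$ are independent, with densities at most $P$. Hence the probability that $|K_1|\ge2n+4$ is at most

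$$(P/\varepsilon)^{n+1}(mP\varepsilon)^{2n+4}\le N^{-2}.\qquad\square$$

The next proposition is the main step of the proof.

**Proposition 5.2.** *For each $1\le l\le\ell$, the following holds outside an event of probability $O(N^{-2})$. If the run is successful and $(H_l)$ holds, then $(H_{l+1})$ holds when $l<\ell$, and the triple is regular when $l=\ell$.*

**Proof.** Write $k=k_l$ and $r=r_{j_l}$, and omit the superscript $l$. Condition on the history just after the draw at the marked node of depth $j_l$. We may assume that the run has been typical so far. By Propositions 3.1 and 3.2(iii), $\theta^\dagger$ is then Gaussian, with covariance at least $P^{-1}\Gamma$.

Under $(H_l)$, the set $K_l$ belongs to a known list of at most $(m+1)^k$ sets with defect at most $k$. Fix a set $K$ in this list. We shall bound the probability of necessary conditions for failure with $K_l=K$, without conditioning on $K_l$, and then sum over $K$.

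*Part 1: scaling.* Put $M_K:=r^2I+A_KA_K^\top$ and $T:=rM_K^{-1/2}$. By Proposition 2.1, $M_K\preceq PM$. Define $\xi$ by $y=\bar y+rT\xi$ and, for $i\in K$, put

$$\nu_i:=\frac{\lambda_i}{\bar\lambda_i},\qquad\varsigma_i:=\frac{s_i}{\bar s_i},\qquad G_i(\xi):=\frac{g_i(\bar y+rT\xi)-g_i(\bar y)}{\bar s_i}.$$

By Proposition 2.2(i), the vectors $\xi,\nu,\varsigma$ have norm at most $P$. Let $\alpha:=M_K^{-1/2}c^\dagger$ and $\beta_i:=(g_i(\bar y)+b_i^*)/\bar s_i$. Then (8) gives

$$\alpha+\nabla G(\xi)\nu=O(\varepsilon^2),\qquad\beta+G(\xi)+\varsigma=0. \tag{9}$$

The vector $(\alpha,\beta)$ is Gaussian, with covariance at least $P^{-1}I$.

Let $U_1,V_1$ contain the left and right singular vectors of $A_K$ whose singular values are at least $\varepsilon^{-2}r$. Complete them to orthogonal matrices by $U_0,V_0$. The matrix $V_0$ has $k_0\le k$ columns. The singular value decomposition gives

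$$\nabla G(0)=M_K^{-1/2}A_K=U_1V_1^\top+U_0BV_0^\top+O(\varepsilon^2),\qquad\|B\|\le1,\qquad\|TU_1\|\le\varepsilon^2.$$

Also $\nabla^2G_i(\xi)=\bar\lambda_iT\nabla^2g_i(y)T$, $\|T\|\le1$ and $r\le\varepsilon^2$. Hence, with $Q_i:=U_0^\top\nabla^2G_i(0)U_0$,

$$\nabla^2G_i=U_0Q_iU_0^\top+O(P\varepsilon^2)\quad\text{on the ball of radius }P. \tag{10}$$

Put $\zeta:=U_0^\top\xi$, $Q[\nu']:=\sum_i\nu_i'Q_i$ and $\psi_i(\zeta):=\frac12\zeta^\top Q_i\zeta$. For every $\nu'\in\mathbb R^K$ we obtain

$$\nabla G(\xi)\nu'=U_1V_1^\top\nu'+U_0(BV_0^\top\nu'+Q[\nu']\zeta)+O(P\varepsilon^2\|\nu'\|). \tag{11}$$

Let $\chi_0$ consist of the first $k_0$ coordinates of an auxiliary independent standard Gaussian vector in $\mathbb R^m$, the same vector for all $K$. Excluding probability $N^{-2}$, its norm is at most $N$. Define

$$\chi:=-V_1U_1^\top\alpha+V_0\chi_0,\qquad\hat\alpha:=U_0^\top\alpha+B\chi_0,\qquad\hat\beta:=V_0^\top\beta,\qquad u:=V_0^\top\nu-\chi_0.$$

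The Gaussian vector $(\chi,\hat\alpha,\hat\beta)$ has covariance at least $P^{-1}I$. By (9)–(11), the following equations hold with errors $O(P\varepsilon^2)$:

$$\nu=\chi+V_0u,\qquad Bu+Q[\nu]\zeta=-\hat\alpha,\qquad B^\top\zeta+V_0^\top(\psi(\zeta)+\varsigma)=-\hat\beta. \tag{12}$$

*Part 2: counting degeneracies.* Define

$$Z:=\{i\in K:\nu_i\le\varepsilon\},\qquad S:=\{i\in K:\varsigma_i>\varepsilon\},\qquad K^+:=K\setminus Z.$$

Complementarity gives $S\subseteq Z$. Let $k^+$ be the largest dimension of a subspace of $\mathbb R^{K^+}$ on which $\|\nabla G(\xi)\nu'\|\le\varepsilon\|\nu'\|$. Subvectors are extended by zero when necessary. We claim that, outside an event of probability $O(N^{-2})$,

$$|Z\setminus S|+k^+\le\lfloor k/2\rfloor. \tag{13}$$

Suppose first that $Z$ contains a set $Z'$ of $2k+2$ indices. By (12), $\chi_{Z'}$ is within $P\varepsilon$ of a fixed subspace of codimension at least $k+2$. Summed over $K$ and $Z'$, the probability is at most

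$$(m+1)^{3k+2}(P\varepsilon)^{k+2}\le N^{-2}.$$

We may therefore fix sets $S\subseteq Z\subseteq K$ with $|Z|\le2k+1$. With $\bar k:=3k+1$, there are at most $(3N)^{\bar k}$ choices of $(K,Z,S)$. Condition on $\chi_{K^+}$; by (12) only values of norm at most $P$ matter. Put $\nu(u):=(\chi+V_0u)_{K^+}$ and define

$$\Theta(u,\varsigma_S;\zeta):=\Big(Bu+Q[\nu(u)]\zeta\ ;\ \ (V_0u)_Z,\ \ B^\top\zeta+V_0^\top(\psi(\zeta)+\varsigma_S)\Big).$$

At the point given by the computed triple, (12) shows that $\Theta$ is within $P\varepsilon$ of the Gaussian vector $X:=-(\hat\alpha;\chi_Z,\hat\beta)$.

The map $\Theta$ has the form required in Proposition 4.1, with $k'=k_0+|S|$ and $k''=k_0+|Z|$. Apply that proposition with $P\ge N^4$, $\epsilon=P\varepsilon$ and $j=\lfloor k/2\rfloor+1\ge\bar k/6$. For large $C_2$ its bound is at most $2N^{-4\bar k}$. After summing over $(K,Z,S)$, we obtain, outside an event of probability $O(N^{-2})$:

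$$D\Theta\text{ is not within }P\varepsilon\text{ of a matrix whose range has codimension greater than }\lfloor k/2\rfloor. \tag{14}$$

Now take a unit vector $\nu'$ in the subspace defining $k^+$, and put $u':=V_0^\top\nu'$. By (11),

$$\nu'=V_0u'+O(P\varepsilon),\qquad Bu'+Q[\nu']\zeta=O(P\varepsilon).$$

Since $\nu'_Z=0$, it follows that $\|u'\|\ge1/2$ and $D\Theta\,(u',0;0)=O(P\varepsilon)$. Hence $D\Theta$ is within $O(P\varepsilon)$ of a matrix whose kernel has dimension at least $k^+$. This bound does not depend on the choice of $P$ in (14), which we take large enough to cover it. The target dimension of $\Theta$ exceeds its domain dimension by $|Z\setminus S|$. Thus (14) implies (13).

*Part 3: passage to the next frame.* Let $l<\ell$. We have $K_{l+1}=K\setminus S=K^+\cup(Z\setminus S)$. For $i\in K^+$, Proposition 2.2(i) gives

$$\bar\lambda_i^{l+1}\ge N^{-2}\lambda_i>\varepsilon N^{-2}\bar\lambda_i, \tag{15}$$

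so that $K^+\subseteq\hat K_{l+1}$.

If $i\notin K_{l+1}$, then $s_i>\varepsilon\bar s_i^{l'}$ for some $l'\le l$. Two applications of Proposition 2.2(i) give $\bar s_i^{l+1}\ge\varepsilon N^{-4}\bar s_i$. Since $r_{j_{l+1}}=\varepsilon^5r$, we get $\bar\lambda_i^{l+1}\le\varepsilon^9N^4\bar\lambda_i$, and so $i\notin\hat K_{l+1}$. Together with (13), this proves the first two conditions in $(H_{l+1})$.

For $\nu''\in\mathbb R^{K^+}$, put $\nu_i':=\nu_i''\bar\lambda_i^{l+1}/\bar\lambda_i$. On a subspace of codimension $k^+$ in $\mathbb R^{K^+}$ we have, using (15),

$$\Big\|\sum_i\nu_i''\bar\lambda_i^{l+1}\nabla g_i(y)\Big\|=\|M_K^{1/2}\nabla G(\xi)\nu'\|\ge r\varepsilon\|\nu'\|\ge r\varepsilon^2N^{-2}\|\nu''\|.$$

Replacing $y$ by $\bar y^{l+1}$ changes the sum by at most $2N^3r_{j_{l+1}}\|\nu''\|$. On this subspace, therefore,

$$\|A_{K^+}^{l+1}\nu''\|\ge(\varepsilon^{-3}N^{-2}-2N^3)\,r_{j_{l+1}}\|\nu''\|\ge\varepsilon^{-2}r_{j_{l+1}}\|\nu''\|.$$

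Its codimension in $\mathbb R^{K_{l+1}}$ is at most $k_{l+1}$ by (13). This proves $(H_{l+1})$.

*Part 4: the last frame.* Let $l=\ell$, so that $k=k_0=0$. The rows of $D\Theta$ indexed by $Z$ vanish, and (14) forces $Z=\emptyset$. Thus $I=K$. By Proposition 2.1,

$$\lambda_i>\varepsilon r^2/\bar s_i\ge r^3=\gamma\quad(i\in K),\qquad s_i>\varepsilon r^2/2\ge\gamma\quad(i\notin K).$$

Moreover, $D\Theta=Q[\chi]$ has no singular value below $\varepsilon$. With $\Lambda:=\mathrm{Diag}(T,(\bar\lambda_i/r)_{i\in K})$, equations (10)–(12) give

$$\Lambda\mathcal K\Lambda=\begin{pmatrix}U_0Q[\chi]U_0^\top&U_1V_1^\top\\V_1U_1^\top&0\end{pmatrix}+O(P\varepsilon^2).$$

Here $V_1$ is square and orthogonal, so the right-hand side has no singular value below $\varepsilon/2$. Since $\|\Lambda\|\le2/r$, we obtain $\|\mathcal K^{-1}\|\le8/(\varepsilon r^2)\le1/\gamma$. □

Combining Theorem 3.3 with Propositions 5.1 and 5.2, and using $\ell\le N$, we obtain the result of this section.

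**Theorem 5.3.** *With probability $1-O(1/N)$, the run is successful and the triple computed in Step 2 is regular.* □

## 6. Minimum points and complexity

We use two classical results.

- If $A$ has $k$ independent columns, the inertia of $\left(\begin{smallmatrix}H&A\\A^\top&0\end{smallmatrix}\right)$ is that of $H$ restricted to $\ker A^\top$, augmented by $k$ positive and $k$ negative eigenvalues [9].
- Kantorovich's theorem [12] applies when the initial inverse Jacobian has norm at most $\beta$, the first Newton step has length at most $\eta$, and the Jacobian is $\Lambda$-Lipschitz on the ball of radius $2\eta$ about the starting point. If $\beta\Lambda\eta\le1/4$, Newton's method converges to a zero in that ball, with error at most $4\eta\,2^{-2^k}$ after $k$ steps.

**Proposition 6.1.** *If the run is successful and the triple is regular, Step 3 converges to a solution of (3), with data $\theta^\dagger$, satisfying linear independence, strict complementarity and second order sufficiency for a local minimum. After $k$ steps the error is at most $2^{-2^k}$.*

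**Proof.** We first show that $H$ is positive definite on $\ker\nabla g_I(y)^\top$. Assume that this space is nonzero, let $d$ be the vector used in the last iteration of rule (d), and put $\mu:=d^\top Hd$. Then $\mathcal K(d,\lambda')=(\mu d,0)$ for some $\lambda'$, so that $|\mu|\ge\gamma$. Suppose that $\mu\le-\gamma$, and choose the sign of $d$ so that $w^\top d_x\le0$.

Regularity provides a vector $v=(v_x,v_z)$ with

$$\nabla g_i(y)^\top v=-\tfrac12h^2d^\top\nabla^2g_i(y)d\quad(i\in I),\qquad\|v\|\le Ph^2/\gamma.$$

At $y+hd+v$, the constraints in $I$ have values $O(Ph^3/\gamma)$. The others remain satisfied, because $Ph<\gamma$. Increasing $z$ by $O(Ph^3/\gamma)$ therefore gives a feasible point. Use this point in (4) at $q+hd_x$. Since $c^*+4L(x-q,0)=-\nabla g_I(y)\lambda_I$, where $c^*=(a^*,\tau^*)$, we obtain

$$E_v(q+hd_x)-E_v(q)\le h\,w^\top d_x+\tfrac12h^2\mu+Ph^3/\gamma<-h^3,$$

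where $E_v$ is the function of the marked leaf. This contradicts the rejection of all trial points. Hence $\mu\ge\gamma$.

The Jacobian of (6) at the starting point is $\mathcal K$, and it is $P$-Lipschitz on the unit ball about that point. By (8), Kantorovich's theorem applies with $\beta=1/\gamma$ and $\eta=3L\gamma^3$.

On the ball of radius $2\eta$, the multipliers, the slacks and the Jacobian change by at most $P\gamma^3<\gamma$. Thus the multipliers in $I$ and the slacks outside $I$ remain positive, and the Jacobian remains nonsingular with constant inertia. The limit has the three stated properties. □

**Theorem 6.2.** *Suppose that Assumptions 1–3 hold, and let $0<\delta<1$. With probability at least $1-\delta$, over the perturbation and the random choices of the algorithm, Steps 1 and 2 terminate after at most*

$$\left(\frac{(n+m)L}{\sigma\delta}\right)^{C(1+\log\min(m,n))}$$

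*operations, and the iterates $x_k$ of Step 3 satisfy*

$$\|x_k-x^*\|\le2^{-2^k},\qquad k=0,1,\dots,$$

*where $x^*$ is a nondegenerate local minimizer of (1). The constant $C$ is absolute.*

**Proof.** By the reduction in Section 3, Theorem 5.3 and Proposition 6.1, convergence holds with probability $1-O(1/N)$. Problem (3) with data $\theta^\dagger$ is the minimization of $\tau^*\tilde\phi$. A linear change of the variable $z$ identifies the three conditions of Proposition 6.1 with nondegeneracy of $x^*$.

Except with probability $O(1/N)$, we also have $\max_t\|W_t\|\le1$. Then every leaf function varies by at most $P$ on the region visited, so each leaf performs at most $P/h^3$ iterations. There are fewer than $2^{J+1}$ nodes. Both $2^J$ and $1/h$ are $N^{O(\ell)}$, and $\ell=O(1+\log\min(m,n))$. Finally, the choice of $N_0$ makes the total failure probability at most $\delta$. □

Accuracy $\epsilon$ in the solution thus costs only $O(\log\log(1/\epsilon))$ further Newton steps. The theorem also applies to nonconvex programs over polytopes, however degenerate their vertices may be. This includes quadratic programs.

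**Corollary 6.3.** *Let $F_0$ and the affine functions $h_1,\dots,h_m$ satisfy Assumption 1. Suppose that $h_i(0)\le-2/L$ for all $i$, and that $\max_ih_i(x)\le1/L$ implies $\|x\|\le L$. Let $\tilde a,\tilde b$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma\le\delta/((n+m+2)L)$. Then, with probability at least $1-2\delta$, a strict local minimizer of*

$$\text{minimize }\ F_0(x)+\tilde a^\top x\quad\text{subject to }\ h_i(x)+\tilde b_i\le0,\quad i=1,\dots,m,$$

*can be computed with the cost and the convergence rate of Theorem 6.2, for a larger absolute constant $C$.*

**Proof.** Put $h_{m+1}(x):=\|x\|^2-L^2-2$, and draw two further independent $\mathcal N(0,\sigma^2)$ variables $\tilde b_0,\tilde b_{m+1}$. Apply Theorem 6.2 to

$$F_0(x)+\tilde a^\top x+\tilde b_0+16L^4\max\{0,V(x)\},\qquad V(x):=\max_{1\le i\le m+1}(h_i(x)+\tilde b_i).$$

This is a maximum of $m+2$ functions. It satisfies Assumptions 1–3, with $L$ and $1/\sigma$ replaced by polynomials in $m$, $L$ and $1/\sigma$.

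With probability at least $1-\delta$, the whole noise vector has norm at most $1/L$. The added constraint is then inactive on the feasible set. If $V(x)>0$, convexity gives $\nabla h_i(x)^\top x\ge V(x)+1/L$ for every index attaining $V(x)$. On the other hand,

$$|(\nabla F_0(x)+\tilde a)^\top x|\le3L(1+\|x\|^2)\le3L(V(x)+L^2+4)<16L^4(V(x)+1/L).$$

Hence $-x$ is a descent direction at every infeasible point. The computed strict local minimizer is therefore feasible. On the feasible set the two objectives differ by a constant, which completes the proof. □

## 7. Conclusions

For finite minimax problems with bounded Lipschitz Hessians and quadratic growth, Gaussian noise in $n+m$ coefficients can replace linear independence, strict complementarity and second order sufficiency. It also gives a quasi-polynomial bound on the work preceding quadratic convergence. The perturbed problem may still contain exponentially ill-conditioned points, but with high probability the algorithm does not end at one.

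The result is a complexity estimate and not a practical code. The exponents are large, the convex subproblems are solved exactly, and rounding errors have not been analyzed. The bound is polynomial when $m$ or $n$ is fixed. We do not know whether the logarithm in the exponent, which counts the halvings in Section 5, can be removed in general.
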